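# Congruential Grammars Are Not Properly Learnable from Shortest Counterexamples in Time Polynomial in Size and Thickness, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark (2010) gave a polynomial algorithm that learns the congruential context-free languages from membership and equivalence queries, but its hypotheses need not be congruential. Kanazawa and Kappé (2018) asked whether the learner can be kept inside the class. We show that, unless P = NP, no learner that stays inside the class runs in time polynomial in the size and thickness of the target grammar, even when every counterexample is as short as possible. Such a learner can then be polynomial in Angluin's sense only by forcing superpolynomially long counterexamples. The reason is that finding a congruential grammar is NP-hard even when the language is completely known. For learners confined to NTS grammars we prove an unconditional exponential lower bound in Angluin's own model.

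## 1 Introduction

Angluin's algorithm for regular languages [1] learns from a minimally adequate teacher, who answers membership and equivalence queries. It is *proper*: its hypotheses are deterministic automata, so the teacher can be implemented. Moreover, when the teacher returns shortest counterexamples, its running time is polynomial in the size of the target alone.

Clark [2] extended this approach to *congruential* context-free grammars, in which all strings derived from one non-terminal are mutually substitutable. His algorithm is polynomial in the size of the target and the length of the longest counterexample, but it submits grammars that need not be congruential. He noted that equivalence is decidable for the subclass of NTS grammars [3]. Kanazawa and Kappé [4] later proved it decidable for all congruential grammars. Neither procedure applies to the learner's hypotheses, and Kanazawa and Kappé asked whether the algorithm can be adapted to a proper teacher.

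Some allowance for long counterexamples is needed, because a small grammar may generate only very long strings. The usual measure of this effect is the *thickness* of the grammar [5, 6]. The natural counterpart of Angluin's guarantee is therefore a proper learner that, given shortest counterexamples, runs in time polynomial in size and thickness.

We show that there is no such learner unless P = NP. Section 3 attaches a context-free language to each propositional formula. A satisfying assignment yields a congruential grammar for this language of polynomial size and thickness (Section 4). Conversely, every congruential grammar for it yields a satisfying assignment (Section 5). A proper teacher for the language can nevertheless be simulated without knowing any assignment (Section 6).

Section 7 treats NTS grammars. There we need no complexity assumption, and the learner may be polynomial in the length of the counterexamples as well. On some targets of size polynomial in $m$, a deterministic learner confined to NTS hypotheses needs $2^{\Omega(m)}$ queries or a hypothesis of size $2^{\Omega(m)}$. Clark's algorithm learns the same targets in polynomial time.

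## 2 Notation

We write $\lambda$ for the empty string. For a language $L$, we write $u\equiv_L v$ if $lur\in L\iff lvr\in L$ for all strings $l,r$. This relation is compatible with concatenation, and $[u]$ denotes the class of $u$.

A context-free grammar $G$ may have several initial symbols. Its size $|G|$ is the total length of its productions. Its thickness $t(G)$ is the least $t$ such that every productive non-terminal derives a terminal string of length at most $t$.

The grammar is *congruential* if any two terminal strings derived from the same non-terminal are congruent with respect to $L(G)$. The same then holds for strings derived from any fixed sequence of symbols. Hence the usual polynomial conversion to Chomsky normal form preserves the property, with $\lambda$ treated separately.

The grammar is *NTS* [7] if $N\Rightarrow^*\beta$ and $N'\Rightarrow^* l\beta r$ imply $N'\Rightarrow^* lNr$, where $l,\beta,r$ may contain non-terminals. NTS grammars are congruential [2].

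Learners are deterministic, and a run ends when an equivalence query succeeds. A learner is *proper* for a class of grammars if all its hypotheses lie in the class whenever the target has a grammar in the class. Running time includes the time to read each counterexample. A learner is *polynomial in Angluin's sense* if, at every point, the time it has used is polynomial in the size of the target grammar and the length of the longest counterexample so far.

## 3 A Language for Each Formula

The alphabet is $\Sigma=\{a,\bar a,b,\bar b,d,e,\#,@\}$. The first four letters are *brackets*: $a,b$ are openers and $\bar a,\bar b$ are closers. In a string of brackets, each closer is matched with the nearest opener on its left that is still unmatched, if there is one. The *height* of the string is its number of openers minus its number of closers.

We call $a,\bar b$ *joints* and $\bar a,b$ *links*. A string of brackets is *alternating* if joints and links alternate in it. Matched brackets lie at odd distance, so in an alternating string $a$ can only match $\bar a$, and $b$ can only match $\bar b$.

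A *node* is an alternating string whose first letter is matched with its last. Thus an $a$-node consists of $a$, a sequence of $b$-nodes called its *children*, and $\bar a$. The children of a $b$-node are $a$-nodes.

Let $\mathcal A$ be the set of $a$-nodes with their first letter removed, and $\mathcal B$ the set of $b$-nodes with their last letter removed. Then
$$\mathcal A=\{\bar a\}\cup\mathcal B\,\bar b\,\mathcal A,\qquad \mathcal B=\{b\}\cup\mathcal B\,a\,\mathcal A. \tag{1}$$
Members of $\mathcal A\cup\mathcal B$ are *spans*. We put $\hat X=\bar a$ for $X\in\mathcal A$ and $\hat X=b$ for $X\in\mathcal B$. A span is an infix encoding of a binary tree, essentially the four-tag encoding of [8].

Let $\varphi=C_1\wedge\dots\wedge C_q$ be a formula in conjunctive normal form with $m$ variables. Suppose that $w$ is alternating and ends with an $a$-node. Every unmatched $a$ in $w$ is followed by a $b$. The *bit* of that $a$ is 1 if this $b$ is matched, and 0 otherwise. If $w$ has at least $m$ unmatched $a$'s, the bits of the last $m$, read from left to right, form an assignment $\alpha(w)$.

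**Definition 1.** Let $\tau_j=\#e^j\#$. The language $L_\varphi$ is the union of the following sets.

- $M$ consists of the strings $T\bar b$ where $T$ is an $a$-node.
- $P$ consists of the strings $d^k@w$ where $w$ is alternating and begins with a $b$-node that has exactly $k$ children.
- $Q_j$, for $1\le j\le q$, consists of the strings $w\tau_jd^k$ where $w$ is alternating, ends with an $a$-node that has exactly $k$ children, has at least $m$ unmatched $a$'s, and $\alpha(w)$ falsifies $C_j$.

In $P$ and $Q_j$ we call the node with $k$ children the *counted* node. Until Section 7, $\equiv$ means $\equiv_{L_\varphi}$.

An ordinary grammar for $L_\varphi$ can be written down in polynomial time. For example, let $\mathcal S=\mathcal B\bar b$. The strings of $Q_j$ consist of an alternating prefix, empty or ending in a link, followed by a member of
$$(a\,\mathcal S^{k_1}\mathcal B)\cdots(a\,\mathcal S^{k_m}\mathcal B)\;a\,\mathcal S^k\,\bar a\,\tau_j\,d^k ,$$
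where $C_j$ requires certain $k_i$ to be zero and certain others to be positive.

Informally, the number of children of an $a$-node remains observable until the joint after the node is attached. For a $b$-node it remains observable until the joint before it is attached. Each joint is thus needed by the strings on both sides of it, whereas a derivation can give it to only one. A satisfying assignment resolves the conflict by hiding one of the two counts.

**Lemma 1.** *Let $c,c'$ be joints.*

1. *$c\,b\bar b\,\bar a\,c'\equiv c\,\bar a\,c'$ and $c\,b\,a\bar a\,c'\equiv c\,b\,c'$. Consequently $cXc'\equiv c\hat Xc'$ for every span $X$.*
2. *$c\,b\bar b\,\bar a\,\tau_j d\equiv c\,\bar a\,\tau_j$ and $d\,@\,b\,a\bar a\,c\equiv @\,b\,c$.*
3. *Suppose that $s\in\{0,1\}^m$ satisfies $\varphi$, and let*
$$v_s=a(b\bar b)^{s_1}b\;\;a(b\bar b)^{s_2}b\;\cdots\;a(b\bar b)^{s_m}b\;\;a .$$
*Then $v_s\,b\bar b\,b\bar b\equiv v_s\,b\bar b$.*

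*Proof.* In each basic identity the longer side has one extra childless node, and in part 2 one extra $d$. In any context, inserting or deleting this node preserves alternation and the matching of the other brackets. It changes no bit, because it never comes directly after an unmatched $a$. It does not affect membership in $M$, because it adds or removes a child of some node.

Membership in $P$ or $Q_j$ can therefore change only if the extra node is a child of the counted node. In part 1 this is impossible: the displayed $\bar a$ in the first identity is followed by a bracket, and the displayed $b$ in the second is preceded by one. In part 2 the extra $d$ compensates for the extra child.

In part 3 it can happen only if the last $a$ of $v_s$ opens the counted node. Then the other $m$ occurrences of $a$ in $v_s$ are the last $m$ unmatched ones, and their bits are $s$. Since $s$ falsifies no clause, neither string lies in any $Q_j$.

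The statement about spans follows by induction from (1). ∎

We also need to control strings that contain a marker and a whole counted node. A *head* is a prefix $d^k@y$ of a string in $P$ such that $y$ contains the counted node. A *tail* is a suffix $y\tau_jd^k$ of a string in $Q_j$ such that $y$ contains the counted node, and either

- $y$ has at least $m$ unmatched $a$'s, or
- $y$ begins with a joint and has no unmatched closer after its first letter.

**Lemma 2.** *Heads and tails fall into $O(mq)$ congruence classes, each containing a string of length $O(m+q)$.*

*Proof.* The contexts of a head are the pairs $(\lambda,r)$ with $yr$ alternating. They depend only on its last letter, so the head is congruent to $@b\bar b$ followed by at most two letters.

For a tail, let $i$ be the number of unmatched $a$'s in $y$. A context must have the form $(l,\lambda)$ with $ly$ alternating. If $i\ge m$, nothing more is required. If $i<m$, the last $i$ bits are supplied by $y$ and make no literal of $C_j$ true. The existence and values of the other bits depend only on $l$ and the first letter of $y$. So the class is determined by $j$, the first letter, and $\min(i,m)$.

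For a short representative, let $\beta$ be the assignment of the string from which the tail was taken, and define $v_\beta$ as in Lemma 1. If $i<m$, some suffix of $v_\beta\bar a\tau_j$ is a tail with the same three parameters. If $i\ge m$, put at most two letters in front of $v_\beta\bar a\tau_j$. ∎

## 4 Construction of a Grammar

Suppose that $s$ satisfies $\varphi$. Let $F$ consist of:

- the non-empty prefixes of $v_sb\bar b$;
- the strings $(\bar b\bar a)^ic$, $\;c\bar a\tau_j$ and $@bc$, for joints $c$, $0\le i\le m$ and $1\le j\le q$;
- one short representative of each class in Lemma 2.

Let $K$ consist of the letters of $\Sigma$ and the non-empty prefixes of all strings $fgf'g'$ with $f,f'\in F$ and $g,g'\in\Sigma$.

The grammar $G_s$ has non-terminals $[u]$ for $u\in K$. Its productions are $[g]\to g$ for $g\in\Sigma$, and $[uv]\to[u][v]$ whenever all three classes are non-terminals. Its initial symbols are the non-terminals contained in $L_\varphi$.

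Each non-terminal derives only members of its class, so $L(G_s)\subseteq L_\varphi$. Call $u$ *parsable* if $[u]$ is a non-terminal that derives $u$. A concatenation of two parsable strings is parsable whenever it is congruent to a member of $K$. In particular, every member of $K$ is parsable.

Call a string a *frame* if it is parsable and congruent to a member of $F$. The next lemma cuts each span at the end of a path that spells out $s$.

**Lemma 3.** *Let $y$ be a frame ending with a joint, $z$ a frame beginning with a joint, and $X$ a span. Then $yXz$ is parsable.*

*Proof.* We use induction on $|X|$. By (1), a span that is not a single link has the form $BcA$, with $B\in\mathcal B$, $A\in\mathcal A$ and $c$ a joint. Moving *left* means passing to $B$, and moving *right* means passing to $A$. Starting from $X$, make the following moves, stopping as soon as a single link $g$ is reached.

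1. Move left, then right.
2. For $i=1,\dots,m$: move right if $s_i=1$; then move left; then move right.
3. Continue to move right.

Each right move leaves a piece $Bc$ on the left, and each left move leaves a piece $cA$ on the right. Thus
$$X=B_1c_1\cdots B_tc_t\;\;g\;\;c'_1A_1\cdots c'_rA_r ,$$
where all the $B_i$ and $A_i$ are spans shorter than $X$. By the choice of moves, $bc_1\,bc_2\cdots bc_t$ is a prefix of $b\,v_s(b\bar b)^k$ for some $k$. Also $r\le m+1$, and $c'_i=\bar b$ for $i<r$.

Put $\mu_1=c_1$ and $\mu_{i+1}=\mu_iB_{i+1}c_{i+1}$. By parts 1 and 3 of Lemma 1, every $\mu_i$ is congruent to a prefix of $v_sb\bar b$. Single joints are frames. So the induction hypothesis shows successively that all the $\mu_i$ are frames.

Let $y'=yB_1\mu_t$, or $y'=y$ if $t=0$. By the induction hypothesis $y'$ is parsable. It is congruent to a string $fbf'$ or $f$ with $f,f'\in F$. Hence $y'g$ is parsable.

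Similarly, put $\nu_1=c'_1$ and $\nu_{i+1}=\nu_iA_ic'_{i+1}$. Since $\nu_i\equiv(\bar b\bar a)^{i-1}c'_i$, all the $\nu_i$ are frames. Let $z'=\nu_rA_rz$, or $z'=z$ if $r=0$. By the induction hypothesis $z'$ is parsable.

Finally, $yXz=(y'g)z'$, and this string is congruent to $y\hat Xz$ and therefore to a member of $K$. ∎

**Lemma 4.** *$G_s$ is a congruential grammar for $L_\varphi$. Its size is polynomial in $m+q$ and its thickness is $O(m+q)$.*

*Proof.* The bounds follow from the definition of $K$. It remains to show that every string of $L_\varphi$ is parsable. For $M=a\mathcal A\bar b$ this is Lemma 3.

Consider $w\tau_jd^k\in Q_j$. Start from its factor $z=c\bar a\tau_j$, which is a frame. If $z$ begins with $\bar b$, it is preceded by some $c'B$, with $c'$ a joint and $B\in\mathcal B$. Then $c'Bz$ is parsable by Lemma 3, and $c'Bzd\equiv c'\bar a\tau_j$ by Lemma 1. So $c'Bzd$ is a frame. After $k$ such steps we have the tail that begins with the counted node.

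While the current tail has fewer than $m$ unmatched $a$'s, it is again preceded by some $c'B$. Here $B$ begins at the $b$ matched with the tail's first letter if that letter is $\bar b$, and at the nearest unmatched $b$ on the left if it is $a$. Attaching $c'B$ gives another tail, which is a frame by Lemmas 2 and 3. Once there are $m$ unmatched $a$'s, every longer suffix is a tail, and we attach the remaining letters one at a time.

For a string of $P$, start from its factor $z=@bc$. While $z$ ends with $a$, it is followed by some $Ac'$ with $A\in\mathcal A$, and $dzAc'\equiv @bc'$ is a frame by the same argument. This produces a head, and the remaining letters are attached one at a time. ∎

## 5 Recovering an Assignment

We now show that every congruential grammar for $L_\varphi$ must use a satisfying assignment. It is enough to examine the first step in the derivation of one very large tree.

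**Lemma 5.** *Given $\varphi$ and a congruential grammar $H$ for $L_\varphi$, a satisfying assignment of $\varphi$ can be computed in polynomial time.*

*Proof.* Put $H$ in Chomsky normal form, with no useless symbols. For each non-terminal $N$ choose a shortest derived string $\theta(N)$, in such a way that $\theta(N)$ is a letter or equals $\theta(Y)\theta(Z)$ for a chosen production $N\to YZ$. Let $C$ be the greatest length of these strings.

We shall use the following observation. If $lur$ is alternating and $u\equiv u'$, then $lu'r$ is alternating. Indeed, one of $@b\bar b\,lur$ and $@b\bar b\bar a\,lur$ is in $P$, and it stays in $P$ when $u$ is replaced by $u'$.

Let $T$ be the $a$-node in which every node of depth at most $C$ has $C+1$ children and the nodes of depth $C+1$ have none. The root has depth 0. The first production in a derivation of $T\bar b$ splits it as $u_1u_2$, where $u_i\equiv\theta_i$ for two of the chosen strings $\theta_1,\theta_2$.

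The string $\theta_1u_2$ is alternating and lies in $L_\varphi$, so it lies in $M$. Hence $\theta_1$ has no unmatched closer and has the same height as $u_1$. That height is at most $C$. So at most $C$ nodes are *cut*, in the sense of beginning in $u_1$ and ending in $u_2$.

We claim that, for some $p\in\{\lambda,\bar a\}$, the string $u_1p$ ends with an $a$-node that has $C+1$ children. If no node is cut, then $u_1=T$ and we take $p=\lambda$. Otherwise let $V$ be the deepest cut node. Both $V$ and its children have $C+1$ children.

- Suppose that $V$ is an $a$-node. If $u_2$ began with a child of $V$, then $d^{C+1}@u_2\in P$, and so $d^{C+1}@\theta_2\in P$. But $\theta_2$ is too short for this. So the cut follows the last child of $V$, and we take $p=\bar a$.
- Suppose that $V$ is a $b$-node with $i$ children in $u_2$. Then $d^i@bu_2\in P$, and so $d^i@b\theta_2\in P$, which gives $i\le C$. So $u_1$ ends with a child of $V$, and we take $p=\lambda$.

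This proves the claim.

Let $z=(ab)^m$. Suppose that $\alpha(zu_1p)$ falsified a clause $C_j$. Then $zu_1p\,\tau_jd^{C+1}\in Q_j$, so $z\theta_1p$ would end with a node that has $C+1$ children. Since $\theta_1p$ has no unmatched closer, this node would lie inside $\theta_1p$, which is too short. Therefore $\alpha(zu_1p)$ satisfies $\varphi$.

Appending $a\bar a$ does not change this assignment. So $zu_1p\,a\bar a\,\tau_j\notin L_\varphi$ for every $j$, and hence $z\theta_1p\,a\bar a\,\tau_j\notin L_\varphi$ for every $j$. But $z\theta_1p\,a\bar a$ is alternating, ends with a childless $a$-node, and has at least $m$ unmatched $a$'s. It follows that $\alpha(z\theta_1p\,a\bar a)$ satisfies $\varphi$.

It remains to compute this assignment without expanding $\theta_1$. For a chosen production $N\to YZ$, the unmatched openers of $\theta(N)$ are an initial segment of those of $\theta(Y)$, followed by those of $\theta(Z)$. The length of each $\theta(N)$, and its numbers of unmatched openers and closers, can thus be computed bottom-up in binary. The position of the $i$-th unmatched opener is then found by descending through the chosen productions.

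The bit of an unmatched $a$ is 0 exactly when the next unmatched opener is adjacent to it. So the positions of the last $2m$ unmatched openers of $z\theta(N)p\,a\bar a$ determine a candidate assignment. We test the candidates for all $N$ and both values of $p$. ∎

Lemmas 4 and 5 give our first theorem.

**Theorem 1.** *$L_\varphi$ has a congruential grammar if and only if $\varphi$ is satisfiable. Converting a context-free grammar into an equivalent congruential grammar is NP-hard, even under the promise that there is one of polynomial size and thickness.*

## 6 Simulating the Teacher

A learner might hope to obtain the assignment from the teacher. We show that proper queries give no such help. The rewriting system in the next proof is a length-preserving version of the one used in [9, 4].

**Lemma 6.** *Given $\varphi$, a congruential grammar $H$ and a number $n$, one can find a string of length $n$ on which $L(H)$ and $L_\varphi$ differ, or report that there is none, in time polynomial in $|\varphi|$, $|H|$ and $n$.*

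*Proof.* The case $n=0$ is immediate, so let $n>0$ and let $H$ be in Chomsky normal form.

First we construct nondeterministic finite automata of polynomial size for $L_\varphi\cap\Sigma^n$ and for $\Sigma^n\setminus L_\varphi$. A string without $\#$ can be tested deterministically from left to right with a constant number of counters bounded by $n$. A string with $\#$ can be tested deterministically from right to left: read $k$ and $j$, count the pending closers, check the number of children of the last node, and check each bit against $C_j$ as it is found. Reversing the second automaton and taking unions gives the two automata.

For $i\le n$, let $\theta(N,i)$ be the lexicographically least string of length $i$ derived from $N$, when there is one. These strings can be computed by dynamic programming. For each production $N\to YZ$ or $N\to g$, form the rules
$$\theta(Y,i)\,\theta(Z,i')\to\theta(N,i+i'),\qquad g\to\theta(N,1),$$
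and discard those whose two sides are equal.

Each rule preserves length and decreases a string lexicographically. Since $H$ is congruential, it also preserves membership and non-membership in $L(H)$. By induction on derivations, an irreducible string of length $i$ derived from $N$ equals $\theta(N,i)$.

For each rule $u\to v$, search for $l,r$ with $|lur|=n$ such that exactly one of $lur$ and $lvr$ is in $L_\varphi$. This is a reachability problem in the product of the two automata. If the search succeeds, one of the two strings is a counterexample.

Otherwise the rules preserve both languages at length $n$. So if the languages differ at this length, they differ on an irreducible string. Test whether the strings $\theta(S,n)$, for initial $S$, belong to $L_\varphi$. Then search $L_\varphi\cap\Sigma^n$ for an irreducible string other than these. This is again reachability, because a deterministic automaton of polynomial size can exclude a given list of factors. A failed test or a successful search supplies a counterexample. If neither occurs, there is none. ∎

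**Theorem 2.** *Suppose that there are a polynomial $p$ and a learner, proper for congruential grammars, with the following property. For every congruential grammar $G$ over $\Sigma$, and every teacher for $L(G)$ that returns shortest counterexamples, the learner succeeds in time $p(|G|+t(G))$. Then* P = NP.

*Proof.* We may take $p$ to be increasing. Given $\varphi$, let $R$ be the value of $p$ at the bound on size plus thickness from Lemma 4. Run the learner for at most $R$ steps.

Answer membership queries according to $L_\varphi$. For an equivalence query $H$, apply Lemma 6 with $n=0,1,\dots,R$, and return the first counterexample found. If none is found, compute the candidate assignments of Lemma 5 from $H$, and accept if one of them satisfies $\varphi$. In all other cases reject.

This takes polynomial time whatever the learner does, and it never accepts an unsatisfiable formula.

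If $\varphi$ is satisfiable, then $L_\varphi$ is a legitimate target, and our answers are those of a teacher that returns shortest counterexamples. A wrong hypothesis with no counterexample of length at most $R$ would make the learner exceed its time bound. So the simulation reaches a congruential grammar for $L_\varphi$, and we accept by Lemma 5. ∎

**Corollary 1.** *Assume* P ≠ NP. *If a learner is proper for congruential grammars and polynomial in Angluin's sense, then no polynomial in the size and thickness of the target bounds the lengths of its counterexamples, even for teachers that return shortest ones.*

## 7 NTS Hypotheses

For NTS grammars there is a stronger obstacle. Once a string is derivable from a non-terminal, the grammar must be able to treat it as a constituent wherever it occurs. We use this to force ever larger constituents.

Fix $m$ and let $D=m^2$. We first use a large alphabet, with the following letters.

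- There are two *fillers*, 0 and 1.
- For each *label* $(i,j)\in\{1,\dots,D\}^2$ and each bit, there is a *left post* of depth $i$ and a *right post* of depth $j$. A post is *marked* if $m$ divides its depth.
- There are *test letters* $t_k$ for $1\le k\le m$, and $t_h$ for each marked post $h$.

In the actual languages, the $n$-th letter that is not a filler is written $\#e^n@$. So the actual alphabet has five letters, and code words have length polynomial in $m$.

Let $M_0$ consist of the strings
$$v_0\,h_1v_1\cdots h_i\;v\;h'_j\cdots v'_1h'_1\,v'_0 .$$
Here $h_k$ is a left post of depth $k$, and $h'_k$ is a right post of depth $k$. The two *central* posts $h_i$ and $h'_j$ both have label $(i,j)$. The $v$'s are strings of fillers, and $v_0,v'_0$ are non-empty.

Let $E$ consist of two kinds of string:

- $t_k\,h\,v\,h'$, where $h$ is a left post, $h'$ is a right post, and $v$ is a string of fillers whose $k$-th letter is 1;
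- $t_hw$, where $w$ contains $h$ and consists of fillers and posts of the same side as $h$.

Let $s$ assign a side, left or right, to every label. A post is *active* if its side is the one assigned to its label. Let $M_s$ consist of the strings of $M_0$ in which no $m$ consecutive posts of one side are all active. Put $L_0=M_0\cup E$ and $L_s=M_s\cup E$.

The posts on one side of a string in $M_0$ have distinct labels. So for every string $w$ and uniformly random $s$,
$$\Pr[L_s\text{ and }L_0\text{ differ on }w]\le 2m^2\,2^{-m}. \tag{2}$$

**Lemma 7.** *Each $L_s$ has an NTS grammar of size polynomial in $m$.*

*Proof.* Over the large alphabet, call the following strings *phrases*:

- single letters, and strings beginning with a test letter;
- *left phrases*, which are factors $zhw$ of strings in $M_s$, where $z$ is a filler or left post, $h$ is an active left post, and $w$ consists of fillers and active left posts;
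- *right phrases*, defined symmetrically;
- *central phrases*, which are factors of strings in $M_s$ that contain both central posts and at least one letter on the outer side of the active one.

Exactly one central post is active, since the two have the same label. Every string of $L_s$ is a phrase.

We first show that if a phrase is a product $u_1\cdots u_k$ of $k\ge2$ phrases, then some $u_iu_{i+1}$ is a phrase. If the product begins with a test letter or is a left phrase, take $u_1u_2$. Right phrases are symmetric. For a central phrase, a piece containing both central posts can be joined to either neighbour.

In the remaining case, suppose by symmetry that the left central post $h$ is active. The right central post $h'$ is then a piece by itself, because the leftmost post of a right phrase is active. If $h$ lies in a left phrase, the next piece is a filler or $h'$, and joining them gives a left or central phrase. If $h$ is a piece by itself, it is preceded by a letter or a left phrase, and joining them gives a left phrase.

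Next we construct a congruence $\approx$ such that $L_s$ and the set of phrases are unions of classes. Apart from being factors of $M_s$, phrases are specified by finitely many regular conditions on six kinds of letter: filler, test letter, and active or inactive post of either side. These conditions do not depend on $m$. Let $\approx$ be the intersection of their syntactic congruences with $\equiv_{M_s}$ and $\equiv_E$. We check that phrases occupy polynomially many classes.

For $\equiv_{M_s}$, all non-factors form one class. The class of a factor is determined by its first and last letters, its first and last posts, and the lengths of the runs of active posts of one side at its two ends.

For $\equiv_E$, the class of a string beginning with a test letter is determined by the state it reaches in a deterministic automaton for $E$, which has polynomial size. Central phrases have no contexts in $E$. A left or right phrase can occur only in strings $t_hw$, so its class is determined by its side and its marked posts. It has at most $m$ posts, of consecutive depths, so at most one is marked. Finally, there are polynomially many single letters.

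Take the $\approx$-classes of phrases as non-terminals, with those contained in $L_s$ initial. Let the class of each letter derive its code word, and include $[uv]\to[u][v]$ whenever $u$, $v$ and $uv$ are phrases.

By the joining property and induction, $N$ derives exactly the non-empty sequences of non-terminals and code words whose product is $N$. Code words cannot overlap, so replacing a factor derived from a non-terminal by that non-terminal gives another such sequence with the same product. Hence the grammar is NTS and generates $L_s$. ∎

**Lemma 8.** *There is a polynomial $\Lambda$ such that, for large $m$, every NTS grammar $H$ that agrees with $L_0$ on all strings of length at most $\Lambda(m)$ has size at least $2^{m/3}$.*

*Proof.* All the terminal strings used below have length polynomial in $m$, and we choose $\Lambda$ to bound them. Suppose that $|H|<2^{m/3}$. Call a string *solid* if it is derived from a single symbol of $H$.

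Fix $\beta\in\{0,1\}^m$. We use posts whose bit is $\beta_k$ at depth $km$, and 0 at other depths. Starting with $x=y=0$, we grow a solid string $x$ with left posts of depths $1,\dots,i-1$, and a solid string $y$ with right posts of depths $j-1,\dots,1$. Let $X$ and $Y$ be symbols deriving them.

Suppose that $i,j\le D$, and let $h,h'$ be the left and right posts with label $(i,j)$. For each $v\in\{0,1\}^m$ we have $xhvh'y\in L(H)$. By the NTS property, $Xhvh'Y$ is a sentential form. In a derivation tree for it, take the lowest node above both the last symbol of the code of $h$ and the first symbol of the code of $h'$. Let $\gamma$ be the segment of its production that runs from the child above the one to the child above the other.

Suppose that for every $v$ this segment covers neither $X$ nor $Y$. Then $\gamma$ derives $\sigma v\sigma'$, where $\sigma$ is a suffix of the code of $h$ and $\sigma'$ is a prefix of the code of $h'$. There are at most $|H|^2\,\mathrm{poly}(m)<2^m$ triples $(\gamma,\sigma,\sigma')$. So two distinct strings $v,v'$ share a triple, say with $v_k=1$ and $v'_k=0$. Then $\sigma v\sigma'$ and $\sigma v'\sigma'$ are congruent in $L(H)$. This contradicts $t_khvh'\in L_0$ and $t_khv'h'\notin L_0$.

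So for some $v$, the first symbol of $\gamma$ covers $X$ or its last symbol covers $Y$. In the first case $xh$ followed by a prefix of $v$ is solid, and becomes the new $x$. In the second case we extend $y$ symmetrically.

Eventually we obtain a solid string $z_\beta$ with $D$ posts of one side, whose marked posts spell $\beta$. If $\beta\ne\beta'$, some marked post $h$ occurs in $z_\beta$ but not in $z_{\beta'}$. Then $t_hz_\beta\in L_0$ and $t_hz_{\beta'}\notin L_0$. So $H$ has at least $2^m$ non-terminals, a contradiction. ∎

**Theorem 3.** *There is a polynomial $p$ with the following property. Let a learner be proper for NTS grammars over a five-letter alphabet, with no limit on its computation. For all large $m$ there are a target with an NTS grammar of size at most $p(m)$, and a teacher for it, such that the learner makes at least $2^{m/3}$ queries, or submits a grammar of size at least $2^{m/3}$, before receiving any counterexample longer than $p(m)$.*

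*Proof.* Answer membership queries according to $L_0$. Answer an NTS hypothesis of size less than $2^{m/3}$ with a short string on which it differs from $L_0$, using Lemma 8. By (2), for large $m$ the first $\lceil2^{m/3}\rceil$ answers are all correct for some $L_s$. By Lemma 7 that language is a suitable target. ∎

## 8 Discussion

Theorem 3 shows that NTS grammars are not properly learnable in polynomial time in Angluin's sense. By [2], they are learnable in that sense with unrestricted context-free hypotheses. So a learner cannot be both polynomial and confined to the grammars covered by the decision procedure of [3]. The adversary argument follows Angluin's method of approximate fingerprints [10].

Theorem 2 has a narrower form, and it does not settle every reading of the question in [4]. It leaves open whether there is a proper learner for congruential grammars with no time bound. It also leaves open a learner that gains time by forcing very long counterexamples, a device that Clark [2] discusses in a related form. Corollary 1 says that, unless P = NP, no proper learner that is polynomial in Angluin's sense can avoid such counterexamples. We do not claim that Clark's algorithm is polynomial in size and thickness.

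Angluin and Kharitonov [11] showed that general context-free grammars are hard to predict with membership queries, under cryptographic assumptions. Our results concern classes that can be predicted efficiently. They are representation-dependent, in the tradition of Pitt and Valiant [12], and the pattern of simulating a teacher in order to solve an NP-hard problem is that of [13].

The language $L_\varphi$ has no hidden part: an ordinary grammar for it is available from the start. What is hard to find is a finite set of congruence classes that can serve as its constituents. This is consistent with Clark's theorem because the tree used in Lemma 5 is very large, and his learner may spend time polynomial in the length of any such counterexample. Since the targets have linear thickness, thickness alone does not account for the cost of finding a congruential grammar, unless P = NP.
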